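# Unionwise permanent 1-medians of a tree with interval data: a short proof

Claude

*Autonomous unpublished manuscript*

Demir, Tansel and Scheuenstuhl (2005) identified the unique smallest set of locations on a tree network that contains a 1-median for every choice of vertex weights from given intervals. Their result assumes that some interval has positive length and that vertices of degree one or two have positive upper bounds. We give a short, self-contained proof under these two assumptions. The main step is to show that each member of the set is the only 1-median for some admissible weights. We replace the perturbation argument and its case analysis by one explicit weight vector, obtained from the upper bounds by lowering the weights in a single branch. The additional assumption that some lower bound is positive is not needed.

## 1. Introduction

Let $T=(V,E)$ be a tree network with vertices $v_1,\dots,v_n$, $n\ge2$, and positive edge lengths. The points of $T$ are its vertices and the interior points of its edges, and $d$ denotes path length. For a weight vector $\mathbf w$, the 1-median problem is

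$$\min_{x\in T} f_{\mathbf w}(x),\qquad f_{\mathbf w}(x)=\sum_{i=1}^n w_i\,d(x,v_i). \tag{1}$$

Each weight $w_i$ is known only to lie in an interval $[l_i,u_i]$, where $0\le l_i\le u_i$. Two assumptions will be used, and each result says which it needs.

**(A1)** $l_i<u_i$ for at least one $i$.

**(A2)** $u_i>0$ whenever $v_i$ has degree one or two.

Both come from Demir *et al.* (2005). The first is their relative interiority assumption, in the form used in the proof of their Theorem 3. The second describes their preprocessed tree. They also require some $l_i$ to be positive, which we do not.

Demir *et al.* take the vertices that are optimal for some admissible weights, discard certain leaves, and call the remaining set $V'$. Their main result (Theorem 6, with Corollaries 5 and 6) says that no member of $V'$ can be spared, and that $V'$ is the unique minimal set containing an optimum for all admissible weights. We prove all of this from the definitions. We know of no other published proof.

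Three other lines of work are relevant. The first is the deterministic theory. Hakimi (1964) proved that some vertex is optimal, and Goldman (1971) gave the majority rule for trees; see also Kariv and Hakimi (1979). Our Lemma 1 restates these facts, with a proof for completeness.

The second is the inverse 1-median problem, in which weights are changed within bounds, at least cost, to make a given vertex optimal (Burkard *et al.*, 2004; Galavii, 2010). That literature uses the fact that at most one branch at a vertex can be too heavy. We also concentrate on one branch, but our aim is to make the vertex the only optimum.

The third is decision making with uncertain utilities. Toffano and Wilson (2022) show, for important classes of preference models, that the alternatives that can be strictly optimal form the unique minimal subset equivalent to the full set. This is the general principle behind the uniqueness assertion. It does not say which vertices of a tree can be strictly optimal, and we do not use it.

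Section 2 defines the solution sets, and Section 3 compares our argument with the earlier one. Section 4 contains the proofs, and Section 5 concludes.

## 2. Regions of optimality and solution sets

The solution concepts are those of Demir *et al.* (2005). Put $H=\prod_i[l_i,u_i]$. The *region of optimality* $H_x$ of a point $x$ consists of the vectors $\mathbf w\in H$ for which $x$ solves Equation (1). The *weak set* is $S=\{x\in T:H_x\ne\emptyset\}$. A set $X\subseteq T$ is a *unionwise permanent solution* if $\bigcup_{x\in X}H_x=H$. Such a solution is *proper* if none of its proper subsets is one.

For $A\subseteq V$, write $\bar A=V\setminus A$, and let $\mathbf w(A)$, $L(A)$ and $U(A)$ be the sums over $A$ of the weights, the lower bounds and the upper bounds. A *branch* at a vertex $v$ is the vertex set $B$ of a component of $T-v$. Thus $v\in\bar B$, and exactly one edge joins $v$ to $B$. A point $x\neq v$ lies *toward* $B$ if the path from $v$ to $x$ begins along that edge.

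A vertex $v\in S$ is a *leaf of $S$* if exactly one edge at $v$ is contained in $S$. We call it a *tied leaf* if the branch $B$ entered by this edge satisfies

$$L(B)=U(\bar B).$$

This is the elimination test in Theorem 5 of Demir *et al.* Their set is therefore

$$V'=\{v\in V\cap S: v\text{ is not a tied leaf}\}.$$

**Example 1.** Take the path $v_1,v_2,v_3$ with $w_1\in[4,10]$, $w_2=1$ and $w_3=5$. Then $v_1$ is optimal for $w_1\ge6$, $v_2$ for $4\le w_1\le6$, and $v_3$ only for $w_1=4$. The weak set is the whole path, $v_3$ is a tied leaf, and $V'=\{v_1,v_2\}$. Neither corner of $H$ makes $v_2$ the only optimum, so it is not enough to try setting every weight at one of its bounds.

## 3. Comparison to the perturbation approach

Both proofs seek, for each $v\in V'$, weights under which every branch at $v$ carries less than half of the total.

Demir *et al.* (2005) start from an arbitrary vector for which $v$ is optimal and perturb it to remove ties. They must determine which branches are tied and which weights still have room to move. If some branch is not tied, there are two subcases, according to whether a suitable weight can be increased. If all branches are tied, there are three subcases, according to the degree of $v$. Five auxiliary quantities control the step sizes.

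We start instead from the upper bounds. We lower the heaviest branch until it reaches either its own lower bound or the weight of the second heaviest branch. It is then still a heaviest branch, so only one inequality has to be checked. No ties need to be classified and no step size is chosen.

The supporting steps are also proved directly. Lemma 3 has the same conclusion as Lemma 2 of Demir *et al.*, and the covering argument in Corollary 1 uses the tie observed in their Theorem 5. We do not need their theorem that $S$ is a subtree, which rests on the parametric analysis of Erkut and Tansel (1992).

## 4. Analysis

### 4.1. *Weights of branches*

**Lemma 1.** *Let $\mathbf w\in H$, let $B$ be a branch at a vertex $v$, and let $x$ lie toward $B$. Then*

$$f_{\mathbf w}(x)-f_{\mathbf w}(v)\ \ge\ d(v,x)\,\big(\mathbf w(\bar B)-\mathbf w(B)\big), \tag{2}$$

*with equality if $x$ is on the edge joining $v$ to $B$. Consequently:*

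i) *$v$ is optimal iff $\mathbf w(B)\le\mathbf w(\bar B)$ for every branch $B$ at $v$, and it is the only optimal point if all these inequalities are strict;*

ii) *if $v$ is optimal and $\mathbf w(B)=\mathbf w(\bar B)$, then the whole edge joining $v$ to $B$ is optimal;*

iii) *some vertex is optimal.*

**Proof.** Moving from $v$ to $x$ increases the distance to each vertex of $\bar B$ by exactly $d(v,x)$. It decreases the distance to each vertex of $B$ by at most $d(v,x)$, and by exactly that amount if $x$ is on the edge. This proves (2) and its equality case. Parts (i) and (ii) follow, since every point other than $v$ lies toward some branch. Part (iii) holds because $f_{\mathbf w}$ is affine on each edge. ■

The next lemma is the only place where (A2) is used directly.

**Lemma 2.** *Assume (A2). Let $B$ be a branch at $v$, and let $C$ be another branch at $v$ or the empty set. Then $U(C)<U(\bar B)$.*

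**Proof.** Since $C\subseteq\bar B$, it suffices to find a vertex outside $B\cup C$ with a positive upper bound. If $v$ has degree at most two, take $v$. Otherwise, take a leaf of $T$ in a branch other than $B$ and $C$. ■

### 4.2. *Weak solutions*

**Lemma 3.** *Assume (A2). If $v\in V'$, then $L(B)<U(\bar B)$ for every branch $B$ at $v$.*

**Proof.** Choose $\mathbf w\in H_v$, and suppose that $L(B)\ge U(\bar B)$ for some branch $B$. By Lemma 1(i),

$$\mathbf w(B)\ \ge\ L(B)\ \ge\ U(\bar B)\ \ge\ \mathbf w(\bar B)\ \ge\ \mathbf w(B). \tag{3}$$

Equality holds throughout, so the edge joining $v$ to $B$ lies in $S$ by Lemma 1(ii). For any other branch $C$ at $v$ and any $\mathbf w'\in H$, Lemma 2 and the inclusion $B\subseteq\bar C$ give

$$\mathbf w'(C)\le U(C)<U(\bar B)=L(B)\le\mathbf w'(\bar C).$$

By (2), no point toward $C$ belongs to $S$. Hence $v$ is a tied leaf, contrary to $v\in V'$. ■

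### 4.3. *Unionwise permanent solutions*

**Theorem 1.** *Assume (A2). Each $v\in V'$ is the only optimal point of $T$ for some $\mathbf w\in H$. In particular, $\bigcup_{p\in V'\setminus\{v\}}H_p$ is a proper subset of $H$.*

**Proof.** Let $B$ be a branch at $v$ with the largest value of $U$. Let $C$ have the largest value of $U$ among the remaining branches, with $C=\emptyset$ if there are none. Put

$$t=\max\{L(B),\,U(C)\}. \tag{4}$$

Since $L(B)\le t\le U(B)$, there is a vector $\mathbf w\in H$ with $\mathbf w(B)=t$ and with all weights outside $B$ at their upper bounds. Lemmas 2 and 3 give $t<U(\bar B)=\mathbf w(\bar B)$, so $t<\tfrac12\mathbf w(V)$. Every other branch weighs at most $U(C)\le t$. Thus every branch at $v$ carries less than half of the total weight, and Lemma 1(i) completes the proof. ■

**Corollary 1.** *Assume (A1) and (A2). A set $X\subseteq T$ is a unionwise permanent solution iff $V'\subseteq X$. Hence $V'$ is the unique proper unionwise permanent solution and the unique one of minimum cardinality.*

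**Proof.** (Necessity.) This is immediate from Theorem 1.

(Sufficiency.) Let $\mathbf w\in H$, and let $v$ be an optimal vertex. If $v\notin V'$, then $v$ is a tied leaf. Let $[v,p]$ be its edge in $S$, and let $B$ be the branch at $v$ containing $p$. Since $L(B)=U(\bar B)$, the chain (3) holds, and $p$ is optimal by Lemma 1(ii).

If $p$ were also a tied leaf, its edge in $S$ would be $[p,v]$, which enters the branch $\bar B$ at $p$. Then $L(\bar B)=U(B)$. Adding this to $L(B)=U(\bar B)$ gives $L(V)=U(V)$, contrary to (A1). So $v$ or $p$ is an optimal member of $V'$. ■

This completes the proof of the result of Demir *et al.* The argument also describes $V'$ without reference to the weak set.

**Corollary 2.** *Assume (A2). A vertex $v$ belongs to $V'$ iff $L(B)<U(\bar B)$ for every branch $B$ at $v$.*

**Proof.** Necessity is Lemma 3. Conversely, the proof of Theorem 1 uses the membership $v\in V'$ only through these inequalities, so they imply $v\in S$. They also prevent $v$ from being a tied leaf. ■

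In particular, repeating the elimination test on $V'$ removes nothing further.

**Example 2.** For $v=v_2$ in Example 1, we have $B=\{v_1\}$, $C=\{v_3\}$ and $t=\max\{4,5\}=5$. The resulting vector $(5,1,5)$ makes $v_2$ the only optimum.

**Example 3.** Neither assumption can simply be omitted. On the path $v_1,v_2,v_3$ with $w_1,w_3\in[1,2]$ and $w_2=0$, assumption (A2) fails. Here $v_2\in V'$, but $v_2$ is optimal only when the whole path is, so the conclusion of Theorem 1 fails. On a single edge with both weights fixed at 1, assumption (A1) fails. Both ends are tied leaves, so $V'$ is empty and the conclusion of Corollary 1 fails.

## 5. Conclusions

Under (A1) and (A2), the set $V'$ is the unique minimal unionwise permanent solution. The proof needs only the majority rule and the choice of $t$ in Equation (4).

The construction also gives a simple certificate that a vertex of $V'$ cannot be spared. The value $\mathbf w(B)=t$ can be reached by starting from the lower bounds in $B$ and raising the weights one at a time. This takes $O(n)$ operations and leaves at most one weight strictly between its bounds. If the bounds are integers, so are all the resulting weights.
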